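\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\em Proof: }}{\hfill$\square$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{The Communication Cost of Centralized Precision\\ in Networked Learning with Correlated Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a $p$-dimensional linear model from heterogeneous, correlated Gaussian data streams observed at the $N$ nodes of a network. We ask how many bits the nodes must exchange, each time the amount of data doubles, to bring their error within a factor $1+\delta$ of centralized generalized least squares. For every connected graph we determine the worst-case answer up to absolute constants. It is $p\,[\Gamma+N\ln(\min\{\chi,N\}/\delta)]$, where $\Gamma$ is the sum of the covering numbers of the graph over all radii and $\chi$ measures how much noise the centralized estimator cancels across nodes. The lower bound holds for all interactive protocols. It rests on a cut-set inequality in which the demands of different distance scales add up on the same links. The result tells exactly when a network can match the cost of {\em federated} learning: a grid can, while a ring pays an extra factor $\ln N$ for weakly correlated data at fixed $\delta$. We illustrate it with a sensor field and with networks that have the same order of diameter and algebraic connectivity but different costs.
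\end{abstract}

\section{Introduction}

When data are collected at many sites, the links between the sites are often scarcer than the data. A learning method for such a system has two goals. It should be nearly as precise as an estimator that sees everything, and it should transmit little. Correlation sharpens the conflict between them. Noise that several sites share can be removed only by combining their observations, and a coarse message may destroy the cancellation.

Hong, Garcia and Eksin \cite{HGE} formulate this problem for linear models with individual and common noise, and take generalized least squares (GLS) as the centralized benchmark. They analyze stochastic gradient updates with a network regularization penalty, bound the error in terms of algebraic connectivity, and compare it with that of federated learning (FL). Their local losses do not involve the covariances between nodes, and their nodes exchange real vectors at a constant rate. This leaves open the question that motivates their method: {\em how much communication does a given network need in order to reach centralized precision?}

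In this paper we answer the question for every network. We count the bits sent on all links while the number of samples doubles, and require the mean squared error of each node to be within a factor $1+\delta$ of the centralized one at the end of that period. In the worst case over heterogeneous data, the least number of bits is of order
\begin{equation}\label{main}
p\left[\,\Gamma(\G)+N\ln\frac{\min\{\chi,N\}}{\delta}\right],\qquad \Gamma(\G)=\sum_{r=0}^{N-1}\gamma_r .
\end{equation}
Here $\gamma_r$ is the least number of balls of radius $r$ that cover the graph $\G$. The number $\chi$ bounds the ratio between the summed variances of the nodes' contributions to the GLS estimate and the variance of that estimate. This ratio is one for independent noise.

In Theorem \ref{upper}, we give two schemes that together attain \eqref{main}. Both use scalar rounding and integer addition, and neither needs long blocks.

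In Theorem \ref{topology}, which is the main step, we show that the term $\Gamma(\G)$ is necessary. The nodes may interact for any number of rounds, in all directions, with any coding and unlimited local computation. The term ranges from order $N$ to order $N\ln N$. Ordinary cut-set bounds miss it: on a path, each cut taken alone needs only $O(\ln(1/\delta))$ bits per coordinate.

In Theorem \ref{correlation}, we show that the second term is necessary, even on a complete graph. Theorem \ref{optimal} combines these results. We then compare networked learning with FL in a first corollary. A second corollary applies the lower bound to individual data models rather than the worst case.

Our results connect to several lines of work. Kar, Moura and Poor \cite{KMP} obtain asymptotically efficient networked estimates for noise that is independent across nodes, using real-valued messages. Bounds on the number of bits needed for statistical estimation are known for independent samples when machines write to a server or a shared blackboard \cite{ZDJW,BGMNW}. Topology and correlation play no role there.

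The closest work concerns the computation of a sum over a network. Su and El Gamal \cite{SE} introduced the rate-distortion problem for averaging independent Gaussian sources. They proved a cut-set bound, showed that it is tight in order for a star, and showed that protocols of a weighted-sum form need a logarithmic factor more. Other general lower bounds based on cuts appear in \cite{ASD,XR,CRR}. Yang, Grover and Kar \cite{YGK} improve on the cut-set bound for a tree with a prescribed order of transmissions, where rounding errors accumulate. The coin problem in streaming is similar, and its logarithmic lower bounds apply to one or several passes along a path \cite{BGW,BGLWWZ}. The idea of summing information over distance scales comes from that work. To our knowledge, no matching bounds were available for unrestricted protocols on general graphs.

Finally, correlated sources have been studied for encoders that each send one message to a decoder. Modular arithmetic is known to help in computing their sum \cite{KM,KP}, and Wagner \cite{W} shows that it is within one bit of optimal for the difference of two Gaussian sources. Our second scheme uses this idea, together with hashing as in Viola's protocol for addition \cite{Viola}. The proof of Theorem \ref{correlation} makes the sources conditionally independent by an auxiliary variable, as in \cite{WA,W}. It does so at a continuum of noise levels and for interactive protocols.

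In summary, we give schemes that reach GLS precision under arbitrary known correlation (Sections 2.3, 2.4 and 3.2). We prove that their cost is optimal in order on every graph (Sections 3.3--3.5). We determine when a server saves communication (Section 3.6), and we evaluate the cost in examples (Section 4).

\section{Data and Processing Model}

\subsection{Data Model}

Let $\V=\{1,\dots,N\}$ with $N\ge2$. At times $k=1,2,\dots$ node $i$ observes
\begin{equation}\label{model}
y_{i,k}=X_iw^*+\varepsilon_{i,k}+\Lambda_i\xi_k ,
\end{equation}
where $w^*\in\R^p$. The individual noise $\varepsilon_{i,k}\sim\mathcal N(0,\sigma_i^2\Id)$, $\sigma_i>0$, and the common noise $\xi_k\sim\mathcal N(0,\Id)$ are all mutually independent. This is the model of \cite{HGE} with Gaussian noise, except that $\xi_k$ and the $y_{i,k}$ may have any dimensions. A node with a faster stream is represented by more rows. Let $y_k$, $X$ and $\Lambda$ be the stacked quantities. The noise covariance $\Omega=\diag(\sigma_i^2\Id)+\Lambda\Lambda\T$ can be any positive definite matrix. We assume that $X$ has full column rank and that $X$ and $\Omega$ are known when the protocol is designed.

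We choose coordinates in which $X\T\Omega^{-1}X=\Id_p$. The squared error $|w-w^*|^2$ is then twice the excess GLS loss. Define
\[
K=[K_1,\dots,K_N]:=X\T\Omega^{-1},\qquad\text{so that}\qquad KX=K\Omega K\T=\Id_p .
\]
We give $w^*$ the prior $\mathcal N(0,\Id_p)$, independently of the noise. This prior is worth one sample. After $t-1$ samples the posterior is $\mathcal N(\hat w_t,\Id_p/t)$, where
\[
\hat w_t=\frac1t\sum_{k<t}Ky_k
\]
is the GLS estimate shrunk by the factor $(t-1)/t$. No estimator has mean squared error below $p/t$.

Let $\Omega_{ii}$ be the noise covariance at node $i$. The {\em cancellation ratio} of the model is
\begin{equation}\label{chi}
\chi(X,\Omega):=\frac1p\sum_{i=1}^N\tr\big(K_i\Omega_{ii}K_i\T\big).
\end{equation}
It equals one when the noise is independent across nodes, however unequal the nodes are. Since $\sum_i\sigma_i^2K_iK_i\T\preceq K\Omega K\T=\Id_p$, it is at most $1+\max_i\|\Lambda_i\|_{\rm op}^2/\sigma_i^2$.

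\subsection{A Network of Local Learners}

The nodes are joined by a connected undirected graph $\G=(\V,\mathcal E)$. Time is divided into {\em epochs}. For $t=1,2,4,\dots$, the epoch of length $t$ consists of the samples $k=t,\dots,2t-1$.

In each epoch a protocol follows a public schedule of steps, which may be infinite. In a step, one endpoint of one link sends a binary string to the other. The string is any measurable function of the sender's data up to the end of the epoch, the messages it has received, and public and private randomness. It belongs to a prefix-free set determined by the public randomness and the earlier messages on that link. This set may consist of the empty string alone, so idle links cost nothing. The convention only prevents nodes from signalling for free through silence. Almost surely, finitely many strings in an epoch are nonempty.

\begin{definition}
A protocol is {\em $\delta$-efficient} if, at the end of each epoch, every node $i$ outputs a model $w_i$ with
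\[
\E|w_i-w^*|^2\le(1+\delta)\frac{p}{2t},
\]
where $t$ is the length of the epoch. Its {\em cost} is the supremum over epochs of the expected number of bits sent on all links. For $\chi\ge1$, let $B^*(\G,p,\chi,\delta)$ be the supremum, over models with cancellation ratio at most $\chi$, of the infimum cost of a $\delta$-efficient protocol.
\end{definition}

Between updates, the error of such a protocol is within a factor $2(1+\delta)$ of the centralized error.

\subsection{Summation over Shrinking Backbones}

In both of our schemes, all nodes begin an epoch with the same model $\bar w$, initially zero. Let $\bar y_i$ be the mean of the $t$ new samples at node $i$. The node computes
\begin{equation}\label{share}
z_i=\sqrt t\,K_i(\bar y_i-X_i\bar w).
\end{equation}
The network finds a common approximation $\tilde Z$ to $Z=\sum_iz_i$, and each node sets
\begin{equation}\label{update}
\bar w^+=\bar w+\frac{\tilde Z}{2\sqrt t}.
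\end{equation}

Fix a node $o$. A {\em backbone of radius $r$} is a set of nodes that contains $o$, induces a connected subgraph, and is within distance $r$ of every node. For $l=0,\dots,\lfloor\log_2N\rfloor$, let $r_l$ be the least radius of a backbone with at most $N2^{-l}$ nodes, and let $D_l$ be such a backbone. The first is $\V$ and the last is $\{o\}$. Lemma \ref{forest} in the appendix gives a forest $F_l$ with at most $2N2^{-l}$ links that leads every node of $D_l$ to $D_{l+1}$ in at most $3r_{l+1}$ hops. These objects are computed once, offline.

By {\em random rounding} we mean unbiased rounding to one of the two nearest grid points, independently in each coordinate. The {\em backbone scheme} has three steps.
\begin{enumerate}
\item Node $i$ randomly rounds $z_i/\Delta$ to a vector $\zeta_i\in\mathbb Z^p$, where $\Delta=\sqrt{\delta/N}$.
\item In phase $l=0,1,\dots$, the integer vectors held in $D_l$ move along $F_l$ to $D_{l+1}$ and are added exactly wherever they meet. After the last phase, $o$ holds $\sum_i\zeta_i$.
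\item Node $o$ randomly rounds $\Delta\sum_i\zeta_i$ to $\tilde Z\in\sqrt\delta\,\mathbb Z^p$ and broadcasts it along a spanning tree.
\end{enumerate}
An integer $n$ is sent in a prefix-free code of length $O(\ln(2+|n|))$ \cite{Elias}. An update takes $O(\diam(\G)\ln N)$ parallel rounds, whatever the length of the epoch.

\subsection{Summation Modulo a Random Period}

When $\chi$ is very large, the $z_i$ are large although their sum is not. The {\em modulo scheme} then sends only residues. It treats each coordinate separately, so we describe it for scalars. Put $\eta=10^{-5}\delta$. In trial $k=0,1,\dots$, let
\[
a_k=\eta4^{-k},\qquad n_k=\lceil N/(\eta a_k)\rceil,
\]
and draw a public number $\alpha_k$ uniformly from $[a_k,2a_k]$.

Each node rounds $z_i$ to the nearest multiple of $1/(\alpha_kn_k)$. Let $Z_k$ be the sum of the rounded values. The corresponding integers are added modulo $n_k$ along a spanning tree. Node $o$ thus learns $Z_k$ modulo $1/\alpha_k$, and takes a representative $Y_k$ of least absolute value. It accepts if $|Y_k|\le2^k$, and broadcasts its decision. On acceptance it also broadcasts $\tilde Z$, the multiple of $\eta$ nearest to $Y_k$. Otherwise the next trial begins.

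\begin{remark}
A fixed period would not do. One wrap-around error could go uncorrected while the target error shrinks to zero. The random period detects such errors, and the growing period removes them, much like zooming in quantized control \cite{NE}.
\end{remark}

\section{Cost Analysis}

Throughout, $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Preliminaries}

We call $\Gamma(\G)$ in \eqref{main} the {\em covering sum}. Let $b_r$ be the size of the smallest ball of radius $r$. A maximal family of disjoint balls of radius $r$ covers the graph when the radii are doubled, so $\gamma_{2r}\le N/b_r$. A ball of radius $r$ contains at most $2r+1$ nodes of a shortest path. Since $\gamma_0=N$ and $b_r\ge r+1$ for $r<N$, we obtain
\begin{equation}\label{Gbounds}
\max\Big\{N,\ \tfrac12\diam(\G)\ln N\Big\}\le\Gamma(\G)\le2N\sum_{r=0}^{N-1}\frac1{b_r}\le2N(1+\ln N).
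\end{equation}

The lower bounds are proved for a simpler task. In the {\em aggregation problem} with $N\times N$ covariance $\Sigma$, node $i$ holds $x_i\in\R^p$, where $(x_i)_{i\in\V}\sim\mathcal N(0,\Sigma\otimes\Id_p)$. The nodes communicate as in one epoch, and a single node $o$ outputs $\hat S$. The protocol has {\em error at most $d$} if $\E|\hat S-\sum_ix_i|^2\le dp$.

For $\Sigma\succ0$ with $\one\T\Sigma\one=1$, let $\mathcal M_\Sigma$ be the model with $X=(\Sigma\one)\otimes\Id_p$ and $\Omega=\Sigma\otimes\Id_p$. It satisfies our normalization, has $K_i=\Id_p$, and has cancellation ratio $\tr\Sigma$.

\begin{lemma}\label{reduction}
Suppose that either (a) the model is $\mathcal M_\Sigma$, or (b) $\Sigma=\diag(v_i)$ and the model satisfies $\sigma_i^2K_iK_i\T\succeq v_i\Id_p$ for all $i$. If a $\delta$-efficient protocol sends $B$ bits in expectation in some epoch, then for every $o$ the aggregation problem for $\Sigma$ can be solved with error at most $2\delta$ and $B$ bits in expectation.
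\end{lemma}

\begin{proof}
Let the epoch have length $t$. The nodes draw $w^*$ and simulate all earlier epochs from public randomness. They then produce the samples of the epoch from their inputs, without communication.

In case (a), they draw public independent noise vectors $e'_k\sim\mathcal N(0,\Omega)$, with sample mean $\bar e'$, and use $x/\sqrt t+e'_k-\bar e'$ as the noise. In case (b), they publicly draw the $\xi_k$ and independent vectors $x'_i\sim\mathcal N(0,\sigma_i^2K_iK_i\T-v_i\Id_p)$. Node $i$ then draws its individual noise conditionally on $\sqrt t\,K_i\bar\varepsilon_i=x_i+x'_i$.

In both cases the data have the correct law, and
\[
\hat w_{2t}=\tfrac12(\hat w_t+K\bar y)=P+\frac{1}{2\sqrt t}\sum_ix_i
\]
for a public vector $P$. Run the protocol. Since $\hat w_{2t}$ is the posterior mean, orthogonality gives $\E|w_o-\hat w_{2t}|^2\le\delta p/(2t)$. Hence $\hat S=2\sqrt t\,(w_o-P)$ has error at most $2\delta$.
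\end{proof}

\subsection{Achievability}

\begin{theorem}\label{upper}
Let $0<\delta\le1/2$ and $\chi\ge1$. For every model with cancellation ratio at most $\chi$, the backbone scheme is $\delta$-efficient and has cost at most
\[
Cp\,[\,\Gamma(\G)+N\ln(\chi/\delta)\,].
\]
For every model, the modulo scheme is $\delta$-efficient and has cost at most $CpN\ln(N/\delta)$.
\end{theorem}
\begin{proof}
See Appendix \ref{pf1}.
\end{proof}

Neither bound depends on the number of samples, on the condition number of $X$, or on the imbalance between the nodes. The second does not depend on the power of the common noise either.

\subsection{The Price of Topology}

For numbers $(m_i)_{i\in\V}$ and $A\subset\V$, write $m(A)=\sum_{i\in A}m_i$.

\begin{theorem}\label{topology}
For every connected graph $\G$ and node $o$ there are variances $m_i\in[1,\,2+\log_3N]$ with $m(\V)\ge c\,\Gamma(\G)$ such that the following holds. For every $p$, any aggregation protocol for $\Sigma=\diag(m_i)$ with error at most $m(\V)/144$ sends at least
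\[
\frac{p}{864}\big(m(\V)-91N\big)
\]
bits in expectation.
\end{theorem}
\begin{proof}
See Appendix \ref{pf2}.
\end{proof}

The reason is easiest to see on a path. The sum over any stretch of nodes must leave through the ends of the stretch. A given link lies near the end of stretches of every length. Lemma \ref{scales} shows that the information required by the different lengths adds up, whichever way the messages travel.

On a general graph we replace stretches by connected pieces of the slabs between two spheres around $o$. Lemma \ref{cells} shows that these pieces account for the covering sum. The variances are then chosen so that a protocol cannot save much by ignoring the nodes that are expensive to reach.

\subsection{The Price of Correlation}

\begin{theorem}\label{correlation}
Let $1\le\chi\le N$, $0<d\le1/4$ and
\[
\Sigma=\frac1N\Id_N+\frac{\chi-1}{N}\Big(\Id_N-\frac1N\one\one\T\Big),
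\]
so that $\one\T\Sigma\one=1$ and $\tr\Sigma\le\chi$. On any graph, an aggregation protocol for $\Sigma$ with error at most $d$ sends at least
\[
\frac{(N-1)p}{2\ln2}\Big[(1-4d)\ln\chi+\ln\frac1{4d}-1\Big]
\]
bits in expectation.
\end{theorem}
\begin{proof}
See Appendix \ref{pf3}.
\end{proof}

The second term of $\Sigma$ is common noise that cancels exactly in the sum, so it does not affect the centralized estimator. For small $d$ it nevertheless forces about $\frac12\log_2\chi$ bits per node and coordinate, and feedback cannot remove this requirement.

\subsection{The Optimal Cost}

\begin{theorem}\label{optimal}
For every connected graph $\G$ on $N\ge2$ nodes, every $p\ge1$, every $\chi\ge1$ and every $0<\delta\le1/288$,
\[
B^*(\G,p,\chi,\delta)\asymp p\left[\,\Gamma(\G)+N\ln\frac{\min\{\chi,N\}}{\delta}\right].
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem \ref{upper}, using the backbone scheme if $\chi\le N$ and the modulo scheme otherwise.

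For the lower bound, put $\chi_0=\min\{\chi,N\}$. Lemma \ref{reduction}(a) and Theorem \ref{correlation}, with $d=2\delta\le1/144$, give
\[
B^*\ge cpN\ln(\chi_0/\delta)\ge cpN .
\]
Next take $\Sigma=\diag(m_i)/m(\V)$, with the variances of Theorem \ref{topology}. The model $\mathcal M_\Sigma$ has cancellation ratio one. After rescaling the inputs, Lemma \ref{reduction}(a) and Theorem \ref{topology} give $864B^*\ge p\,(c\,\Gamma(\G)-91N)$. Together with $pN\le CB^*$, this yields $p\,\Gamma(\G)\le CB^*$.
\end{proof}

The lower bound applies to each epoch separately, and it holds even if only one designated node must be accurate. The constants are absolute but large, especially in Lemma \ref{cells}. The theorem determines how the cost scales and is not meant as a numerical prediction.

\subsection{Comparison with Federated Learning}

In FL all messages pass through one server. We represent this by the star graph $\mathcal S_N$, with the server at the hub, and again allow every protocol. Its covering sum is $2N-1$.

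\begin{corollary}\label{FL}
Under the assumptions of Theorem \ref{optimal},
\[
\frac{B^*(\G,p,\chi,\delta)}{B^*(\mathcal S_N,p,\chi,\delta)}\asymp1+\frac{\Gamma(\G)}{N\ln(\min\{\chi,N\}/\delta)} .
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{optimal} to both graphs.
\end{proof}

Thus no network improves on FL by more than a constant factor in total traffic, and none is worse by more than a factor of order $\ln N$. For fixed $\chi$ and $\delta$, a family of networks matches FL if and only if $\Gamma(\G)=O(N)$. If $\chi/\delta$ is at least a fixed positive power of $N$, every connected network matches it.

The next corollary does not take a worst case. It applies to any model in which every node makes a fair contribution to the GLS estimate.

\begin{corollary}\label{fixed}
Suppose that $\sigma_i^2K_iK_i\T\succeq(\beta/N)\Id_p$ for all $i$, and let $\delta\le\beta/288$. Every $\delta$-efficient protocol has cost at least $cpN\ln(\beta/\delta)$. If also $\delta\le c\beta\,\Gamma(\G)/(N\ln N)$, its cost is at least
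\[
cp\,[\,\Gamma(\G)+N\ln(\beta/\delta)\,].
\]
\end{corollary}
\begin{proof}
Use Lemma \ref{reduction}(b) with $v_i=\beta/N$. After rescaling, Theorem \ref{correlation} with $\chi=1$ and $d=2\delta/\beta$ gives the first claim.

Now use the lemma with $v_i=\beta m_i/(N(2+\log_3N))$, where the $m_i$ come from Theorem \ref{topology}. The second condition on $\delta$ ensures $2\delta\le\sum_iv_i/144$. The cost is therefore at least $p\,(c\,\Gamma(\G)-91N)/864$, and we conclude as in Theorem \ref{optimal}.
\end{proof}

\begin{remark}
The same argument applies to the averaging problem of \cite{SE}, where the inputs are independent and identically distributed Gaussian vectors of any length. Let the allowed error be $d$ times the variance of the average. One update of the backbone scheme gives the upper bound, so the optimal total rate is of order $\Gamma(\G)+N\ln(1/d)$ whenever $d\le c\,\Gamma(\G)/(N\ln N)$. This covers every graph for $d\le c/\ln N$, and paths and rings for small constant $d$. Some restriction on $d$ is necessary, because a path of $dN/2$ nodes attached to a star can simply be ignored.
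\end{remark}

\section{Illustrations}

We evaluate the results in two settings. The calculations are analytical.

\subsection{A Sensor Field with a Shared Disturbance}

Following the temperature example in \cite{HGE}, let each sensor observe a field $\vartheta\in\R^p$ as $y_{i,k}=\vartheta+\varepsilon_{i,k}+\lambda_i\xi_k$, with $\sigma_i=1$. Let $N\ge4$ be even, with $\lambda_i=1$ for half of the sensors and $\lambda_i=2$ for the rest.

Any average of the observations with nonnegative weights has variance at least one per sample and coordinate, because the disturbance does not cancel. The GLS weights are proportional to $1-\theta\lambda_i$, where $\theta=3N/(2+5N)$. They give variance $1/F$, where $F=N(1-3\theta/2)\ge N/10$. Accounting for the correlation therefore improves precision by a factor of order $N$.

In normalized coordinates, $w^*=\sqrt F\vartheta$ and $K_i=F^{-1/2}(1-\theta\lambda_i)\Id_p$. Since $6/11\le\theta<3/5$, Corollary \ref{fixed} applies with $\beta=1/22$. The cancellation ratio is at most $5$. For all $\delta$ below an absolute constant, the optimal cost for this model is of order $pN\ln(1/\delta)$ if the sensors form a square grid. It is of order $pN\ln(N/\delta)$ if they form a path or a ring.

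\subsection{Dependence on the Shape of the Network}

Table 1 lists the covering sum for several networks. All entries in its last column follow from \eqref{Gbounds}, except the lower bound for the spider. In that graph, a ball of radius $r\le\sqrt N/4$ covers at most $2r+1$ nodes in the outer halves of the legs, so $\gamma_r\ge cN/(r+1)$.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\toprule
Network & Diameter & Algebraic connectivity & $\Gamma(\G)$\\
\midrule
Star & $1$ & $1$ & $N$\\
Two equal cliques joined by a link & $1$ & $1/N$ & $N$\\
Square grid & $\sqrt N$ & $1/N$ & $N$\\
Spider with $\sqrt N$ equal legs & $\sqrt N$ & $1/N$ & $N\ln N$\\
Grid strip of width $b\le\sqrt N$ & $N/b$ & $b^2/N^2$ & $N+(N/b)\ln N$\\
Path or ring & $N$ & $1/N^2$ & $N\ln N$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for some networks on $N$ nodes.}
\end{table}

The grid and the spider agree in diameter and algebraic connectivity but differ in cost. A single bottleneck link adds nothing to the order of the total traffic. A strip of width $\ln N$ is already as cheap as a server.

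\section{Conclusions}

A network can estimate a linear model from correlated streams almost as precisely as a central processor, with a number of bits that grows only logarithmically in time. We have determined the worst-case coefficient of that growth, up to absolute constants, on every graph and among all interactive protocols. Topology enters through the sum of the covering numbers. Correlation enters through the logarithm of the cancellation ratio, and its effect saturates when that ratio reaches the number of nodes.

The analysis assumes a known noise covariance and counts the total traffic. It does not determine the cost of learning the covariance, the best use of separate capacity limits on the links, or the sharp constants.

\appendix
\section{Appendix}

\subsection{Notation}

\begin{center}
\begin{tabular}{l|l}
\toprule
Symbol & Meaning\\
\midrule
$\gamma_r$, $\Gamma(\G)$ & covering numbers and their sum\\
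$o$, $h(i)$ & output node, and the distance from $i$ to $o$\\
$\partial A$ & links with exactly one endpoint in $A\subset\V$\\
$\Pi_e$, $\Pi_{\partial A}$, $\Pi$ & messages on link $e$, on $\partial A$, and on all links\\
$x_A$, $S_A$ & inputs of the nodes in $A$, and their sum\\
$\langle Y,Y'\rangle$, $\|Y\|^2$ & $\E[Y\T Y']/p$ and $\E|Y|^2/p$ for random vectors in $\R^p$\\
$H$, $I$ & entropy and mutual information, in nats\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Technical preliminaries}

We use four standard facts. The first three are in \cite{CT}, and the last is from \cite{GSV}.
\begin{itemize}
\item[(F1)] A random binary string from a prefix-free set has entropy at most $\ln2$ times its expected length.
\item[(F2)] If $Y_1,\dots,Y_n$ are independent, then $\sum_jI(Y_j;U)\le I(Y_1,\dots,Y_n;U)$.
\item[(F3)] If $Y\sim\mathcal N(0,v\Id_p)$, then $I(Y;U)\ge\frac p2\ln(v/\|Y-U\|^2)$. Applied to the best multiple of $U\neq0$, this gives $I(Y;U)\ge p\rho^2/2$, where $\rho=\langle Y,U\rangle/(\|Y\|\,\|U\|)$.
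\item[(F4)] Let $\E|Y|^2<\infty$ and $U_s=\sqrt s\,Y+G$, with $G$ an independent standard Gaussian vector. Then $I(Y;U_s)=\frac12\int_0^s\E|Y-\E[Y\mid U_{s'}]|^2\,ds'$.
\end{itemize}

In the lower bounds, let $\omega$ collect all public and private randomness. It is independent of the inputs. Every entropy, information and conditional law below is also conditioned on $\omega$, which we omit from the notation.

Let $B$ be the expected number of bits, which we may assume finite. Two different transcripts of a link first differ at a step where they use different words of the same prefix-free set. The concatenated transcripts therefore form a prefix-free set, and (F1) gives
\begin{equation}\label{bits}
\sum_{e\in\mathcal E}H(\Pi_e)\le B\ln 2\le B .
\end{equation}

We also use the rectangle property of protocols \cite{KN}. By induction on the steps, $\Pi=\pi$ holds exactly when every node, on receiving the messages prescribed by $\pi$, sends the messages prescribed by $\pi$. Hence, for suitable indicator functions $\psi_i$,
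\begin{equation}\label{rectangle}
\mathbb 1\{\Pi=\pi\}=\prod_{i\in\V}\psi_i(x_i,\pi_{\partial\{i\}}).
\end{equation}

\begin{lemma}\label{markov}
Let the inputs be independent, and let $A_1,\dots,A_n\subset\V$ be disjoint. Let $\mathcal F$ be generated by the inputs outside $\bigcup_jA_j$ and by the transcripts of all links that do not lie within a single $A_j$.
\begin{enumerate}
\item[(a)] Given $\mathcal F$, the pairs consisting of $x_{A_j}$ and the transcripts within $A_j$ are independent. The law of the $j$th pair depends only on $\Pi_{\partial A_j}$.
\item[(b)] Put $q_A=\|S_A-\E[S_A\mid\Pi_{\partial A}]\|^2$. If no $A_j$ contains $o$ and the protocol has error at most $d$, then $\sum_jq_{A_j}\le d$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{rectangle}, the joint density of $(x,\Pi)$ is a product of one factor per node. The factor of node $i$ involves only $x_i$ and $\pi_{\partial\{i\}}$. Grouping the factors by the sets $A_j$ proves (a).

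In (b), the output is $\mathcal F$-measurable. Its error is thus at least $\|S_\V-\E[S_\V\mid\mathcal F]\|^2$, which equals $\sum_jq_{A_j}$ by (a).
\end{proof}

\subsection{Proof of Theorem \ref{upper}}\label{pf1}

\subsubsection{The backbones}

\begin{lemma}\label{forest}
For each $l<\lfloor\log_2N\rfloor$ there is a forest with at most $2N2^{-l}$ links that leads every node of $D_l$ to $D_{l+1}$ in at most $3r_{l+1}$ hops. Moreover,
\begin{equation}\label{radii}
\sum_lN2^{-l}\ln(1+r_l)\le4\,\Gamma(\G).
\end{equation}
\end{lemma}
\begin{proof}
Write $r=r_{l+1}$. In the subgraph induced by $D_l$, choose a maximal set of centers that includes $o$ and has pairwise distances at least $2r+1$. Join each center to $D_{l+1}$ by a shortest path in $\G$, of length at most $r$.

If $o$ is the only center, no node is added. Otherwise the balls of radius $r$ around the centers in $D_l$ are disjoint and have at least $r+1$ nodes each, so at most $|D_l|$ nodes are added. In the union of $D_l$, these paths and $D_{l+1}$, take a shortest-path forest directed toward $D_{l+1}$. It has at most $2|D_l|$ links and depth at most $2r+r$.

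To prove \eqref{radii}, take a cover by $\gamma_r$ balls of radius $r$. Since $\G$ is connected, their centers can be joined by $\gamma_r-1$ paths of length at most $2r+1$. Adding a path from $o$ to the nearest center gives a backbone of radius $r$ with at most $(2r+1)\gamma_r$ nodes. Thus $r<r_l$ implies $N2^{-l}<(2r+1)\gamma_r$. It follows that
\[
\sum_lN2^{-l}\ln(1+r_l)\le\sum_{r=0}^{N-1}\frac1{r+1}\sum_{l:\,r_l>r}N2^{-l}\le\sum_{r=0}^{N-1}\frac{2(2r+1)\gamma_r}{r+1}\le4\,\Gamma(\G).
\]
\end{proof}

\subsubsection{The error recursion}

At the start of the epoch of length $t$, put $u=\sqrt t\,(\bar w-\hat w_t)$. Initially $u=0$. The posterior error $w^*-\hat w_t$ is independent of the past data and the protocol's randomness, so $\E|\bar w-w^*|^2=(1+\|u\|^2)p/t$. It therefore suffices to keep $\|u\|^2\le\delta$.

Since $KX=\Id_p$, equation \eqref{share} gives $Z=\sqrt t\,(K\bar y-\hat w_t)-u$. The first term is $\mathcal N(0,2\Id_p)$ and independent of $u$. Using \eqref{update} and $\hat w_{2t}=\frac12(\hat w_t+K\bar y)$, we find
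\begin{equation}\label{recursion}
\|Z\|^2=2+\|u\|^2,\qquad u^+=\frac{u+\tilde Z-Z}{\sqrt2}.
\end{equation}

\subsubsection{The backbone scheme}

Given the data and the past, $\tilde Z-Z$ has mean zero and covariance at most $(N\Delta^2/4+\delta/4)\Id_p=(\delta/2)\Id_p$. By \eqref{recursion} and induction, $\E[uu\T]\preceq\delta\Id_p$ in every epoch. The scheme is thus $\delta$-efficient.

The matrix $\Omega^{-1/2}X$ has orthonormal columns. Hence $XX\T\preceq\Omega$, and so $X_iX_i\T\preceq\Omega_{ii}$. The vector $\sqrt t\,(w^*-\bar w)$ is independent of the new noise and has second moment matrix at most $2\Id_p$. Therefore
\[
\sum_i\E|z_i|^2\le\sum_i\tr\big(K_i(\Omega_{ii}+2X_iX_i\T)K_i\T\big)\le3\chi p .
\]
Random rounding preserves the expected absolute value of each coordinate. By the Cauchy--Schwarz inequality,
\[
\sum_i\E|\zeta_i|_1\le\frac{\sqrt{Np}\,\sqrt{3\chi p}}{\Delta}=Np\sqrt{3\chi/\delta},
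\]
where $|\cdot|_1$ is the $\ell_1$ norm.

In phase $l$, at most $2Np\,2^{-l}$ integers are sent. Each $\zeta_i$ enters at most $3r_{l+1}$ of the transmitted vectors. The absolute values of the integers thus have expected sum at most $3r_{l+1}Np\sqrt{3\chi/\delta}$. By concavity of the logarithm, the expected number of bits in the phase is at most
\[
CNp\,2^{-l}\ln\Big(2+3r_{l+1}2^{l}\sqrt{3\chi/\delta}\Big)\le C'Np\,2^{-l}\Big[\ln(1+r_{l+1})+l+\ln\frac\chi\delta\Big].
\]
Summing over $l$ and using \eqref{radii} gives $Cp\,[\Gamma(\G)+N\ln(\chi/\delta)]$. Finally, $\|\tilde Z\|^2\le3$, so the broadcast takes $O(Np\ln(1/\delta))$ bits in expectation.

\subsubsection{The modulo scheme}

Fix one coordinate and condition on the $z_i$. The rounding step is at most $\eta/N$, so $|Z_k-Z|\le\eta$.

If $2^k\ge|Z|+1$, then $|Z_k|\le2^k<1/(2\alpha_k)$, and trial $k$ accepts. The last trial therefore has $2^k\le2(|Z|+1)$. In all cases this gives $|\tilde Z-Z|\le3(|Z|+1)$. Trial $k$ uses $O(\ln(N/\delta)+k)$ bits on each link of the tree, so all trials together use $O((1+|Z|)\ln(N/\delta))$ bits per link.

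Suppose that trial $k$ accepts with $Y_k\ne Z_k$. Then $\alpha_k|Z|$ is within $\alpha_k(2^k+\eta)\le b:=4\eta2^{-k}$ of a nonzero integer. Now $\alpha_k|Z|$ is uniform on $[s,2s]$, where $s=a_k|Z|$. The event is impossible if $s<1/4$. Otherwise its probability is at most $2b(s+2)/s\le18b$. Summing over $k$, the probability of a false acceptance is at most $144\eta$.

After a correct acceptance, $|\tilde Z-Z|\le2\eta$. Assume inductively that $\|u\|^2\le\delta$, so that $\|Z\|^2\le3$. Averaging over the data and the coordinates gives
\[
\|\tilde Z-Z\|^2\le4\eta^2+144\eta\cdot9\,(2\|Z\|^2+2)\le4\eta^2+10368\,\eta\le\delta/6 .
\]
By \eqref{recursion}, $\|u^+\|\le(1+6^{-1/2})\sqrt{\delta/2}\le\sqrt\delta$. This closes the induction. Since $\|Z\|^2\le3$ in every epoch, the cost is $O(pN\ln(N/\delta))$. \hfill$\square$

\subsection{Proof of Theorem \ref{topology}}\label{pf2}

We first prove an information inequality for slabs, then relate slabs to covering numbers, and finally choose the variances.

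The nodes with $h(i)=s$ form {\em layer} $s$. Every link lies within a layer or joins consecutive layers. Every node other than $o$ has a neighbor in the layer below, and we call repeated moves to such neighbors {\em descending}. Let $\Pi_s$ be the transcript of all links between layers $s$ and $s+1$. It is empty if there are no such links.

For an integer interval $J$, let $\V_J=\{i:h(i)\in J\}$ be its {\em slab}. An {\em interval of level $k\ge0$} has the form $J=(a,a+3^k]$, where $a\ge0$ is a multiple of $3^k$. For $k\ge1$, let $J'$ denote its middle third.

\subsubsection{A cut-set bound that adds over scales}

\begin{lemma}\label{scales}
For independent inputs and any protocol,
\[
\sum_{k\ge1}\ \sum_{J\text{ of level }k}3^{k-1}\,I\big(x_{\V_{J'}};\Pi_{\partial\V_J}\big)\le2\sum_{e\in\mathcal E}H(\Pi_e).
\]
\end{lemma}
\begin{proof}
Let $s\le b\le s'$. By Lemma \ref{markov}(a) for the set $\V_{(b,\infty)}$, the transcript $\Pi_{s'}$ is conditionally independent of $(x_{\V_{[0,b]}},\Pi_s)$ given $\Pi_b$. Consequently,
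\begin{equation}\label{chain}
0\le I\big(x_{\V_{[0,b]}};\Pi_{s'}\mid\Pi_s\big)\le I(\Pi_b;\Pi_{s'}\mid\Pi_s)=H(\Pi_{s'}\mid\Pi_s)-H(\Pi_{s'}\mid\Pi_b).
\end{equation}
In particular, $H(\Pi_{s'}\mid\Pi_s)$ is nonincreasing in $s$ for $s\le s'$.

Now take $J=(a,a+3n]$ with $n=3^{k-1}$. For each of the $n$ values $s\in[a,a+n)$, put $b=a+2n$ and $s'=s+2n$. Then $J'\subset(s,s']\subset J$. By Lemma \ref{markov}(a) for $\V_{(s,s']}$, followed by the chain rule and \eqref{chain},
\begin{equation}\label{split}
\begin{split}
I\big(x_{\V_{J'}};\Pi_{\partial\V_J}\big)&\le I\big(x_{\V_{J'}};\Pi_s,\Pi_{s'}\big)\\
&\le I\big(x_{\V_{J'}};\Pi_s\big)+\big[H(\Pi_{s'}\mid\Pi_s)-H(\Pi_{s'}\mid\Pi_b)\big].
\end{split}
\end{equation}
Sum \eqref{split} over all pairs $(J,s)$. The left side becomes the sum in the lemma. We bound the two terms on the right separately.

Fix $s$. It occurs with at most one interval of each level. Of two such intervals, the shorter lies in the first third of the longer, so their middle thirds are disjoint. By (F2), the first terms with this $s$ sum to at most $H(\Pi_s)$.

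Fix $s'$ instead. It also occurs with at most one interval of each level. Of two such intervals, the shorter lies in the last third of the longer, so the corresponding ranges $[s,b]$ have disjoint interiors. By the monotonicity above, the bracketed terms with this $s'$ sum to at most $H(\Pi_{s'})$.

Each link contributes to at most one $\Pi_s$. Hence $\sum_sH(\Pi_s)\le\sum_eH(\Pi_e)$, and the lemma follows.
\end{proof}

\subsubsection{Cells and the covering sum}

A {\em cell of level $k$} is a connected component of a slab $\V_J$, with $J$ of level $k$, that meets every layer in $J$. Its {\em length} is $3^k$. By descending, any component that meets the top layer of $J$ is a cell. Two cells are either disjoint or nested, and no cell contains $o$. Let $L_k$ be the total length of the cells of level $k$, and put
\[
M=\sum_{k\ge0}L_k .
\]

\begin{lemma}\label{cells}
$\Gamma(\G)\le C(M+N)$.
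\end{lemma}
\begin{proof}
Call a set $r$-separated if its pairwise distances are at least $r$. Let $P(r)$ be the largest size of such a set, so that $\gamma_r\le P(r)$ for $r\ge1$. Put
\[
U=\sum_{k:\,3^k\le N}3^kP(3^k).
\]
Since $\gamma_r$ is nonincreasing, $\Gamma(\G)\le N+2U$.

Let $\kappa=3^{50}$, so that $\ln\kappa\ge54$. Fix $r=3^k$ and $R=9\kappa r$, and take an $R$-separated set of size $P(R)$. At most one of its nodes has $h<R/2$. From each other node $i$, descend fewer than $r$ steps to a node $i'$ whose layer is a multiple of $r$. Then $i'$ lies in the top layer of a cell $A_i$ of level $k$. Call $i$ {\em narrow} if all of $A_i$ is within distance $\kappa r$ of $i'$, and {\em wide} otherwise.

Different narrow nodes have different cells, because $2(\kappa+1)r<R$. There are thus at most $L_k/r$ narrow nodes.

Let $i$ be wide. Since $A_i$ is connected, it has nodes at every distance $0,1,\dots,\kappa r$ from $i'$. For each $j=1,\dots,\kappa$, choose one at each of these distances that is a multiple of $3jr$. This gives at least $\kappa/(3j)$ nodes, and they are $3jr$-separated. Let each descend to layer $h(i')-jr$, which exists because $h(i')>R/2-r\ge\kappa r$. Each moves at most $jr$ steps, so the resulting nodes are $r$-separated.

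The nodes obtained for different $j$ lie in layers at least $r$ apart. Altogether we have an $r$-separated set of at least $(\kappa/3)\ln\kappa$ nodes, all within distance $(2\kappa+1)r$ of $i$. The sets of different wide nodes are at distance at least $R-2(2\kappa+1)r\ge r$. There are thus at most $3P(r)/(\kappa\ln\kappa)$ wide nodes.

Adding the counts and multiplying by $R$, we obtain
\[
R\,P(R)\le R+9\kappa L_k+\frac{27}{\ln\kappa}\,rP(r)\le R+9\kappa L_k+\tfrac12rP(r).
\]
Sum this over all $k$ with $R\le N$. The remaining terms of $U$, those with $3^k<9\kappa$, total at most $9\kappa N$. Hence $U\le9\kappa N+\frac32N+9\kappa M+\frac12U$, which proves the lemma.
\end{proof}

\subsubsection{Choice of the variances}

Give every node one unit of variance. Then, for each cell, give one further unit to one of its nodes in each of its layers. Let $m_i$ be the total at node $i$. A node lies in at most one cell of each level, so $1\le m_i\le2+\log_3N$. Also $m(\V)=M+N\ge c\,\Gamma(\G)$ by Lemma \ref{cells}. By construction,
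\begin{equation}\label{packing}
m(A)\ \ge\ \text{the total length of all cells contained in }A .
\end{equation}

For a cell $A$ of level $k\ge1$ in the slab $\V_J$, let $A'=A\cap\V_{J'}$ be its middle part. Call $A$ {\em lopsided} if $m(A')<m(A)/9$.

\begin{lemma}\label{lopsided}
The lopsided cells have total length at most $M/4+43N$.
\end{lemma}
\begin{proof}
For a cell $A$ of level $k$, put $\Phi(A)=3^k\ln(m(A)/3^k)$. This is nonnegative by \eqref{packing}.

If $k\ge1$, then $A$ meets the top layer of each third of its interval. We can therefore {\em select} three cells $A_1,A_2,A_3\subset A$ of level $k-1$, one in each third. The ratios $\beta_j=m(A_j)/m(A)$ sum to at most one, so
\[
\Phi(A)-\sum_{j=1}^3\Phi(A_j)=3^{k-1}\ln\frac1{27\beta_1\beta_2\beta_3}\ge0 .
\]
If $A$ is lopsided, then $\beta_2<1/9$ and $27\beta_1\beta_2\beta_3\le27\cdot\frac19\cdot(\frac49)^2=\frac{16}{27}$. The difference is then at least $3^k/6$. Summing over all cells of positive level, and using $\Phi\ge0$, shows that the lopsided cells have total length at most
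\[
6\sum_{A\text{ not selected}}\Phi(A).
\]

The unselected cells of level $k$ are disjoint and have total length $\ell_k=L_k-L_{k+1}$. Hence $\sum_k\ell_k=L_0\le N$ and $\sum_kk\ell_k\le M$. For all $\ell,v>0$ and real $a$, we have $\ell\ln(v/\ell)\le a\ell+ve^{-a-1}$. Apply this to each unselected cell of level $k$ with $a=7+k/48$. We get
\[
\sum_{A\text{ not selected}}\Phi(A)\le7N+\frac M{48}+(M+N)\,e^{-8}\sum_{k\ge0}e^{-k/48}\le7N+\frac M{48}+\frac{M+N}{48},
\]
because the geometric series is at most $49$ and $49e^{-8}<1/48$. Multiplying by $6$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{topology}}

Consider a protocol with error at most $d=(M+N)/144$. With $q_A$ as in Lemma \ref{markov}, call a cell {\em inaccurate} if $q_A>m(A)/36$. The inaccurate cells that are maximal under inclusion are disjoint. By \eqref{packing} and Lemma \ref{markov}(b), all inaccurate cells together have length at most
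\[
\sum_{A\text{ maximal}}m(A)\le36\sum_{A\text{ maximal}}q_A\le36d=\frac{M+N}4 .
\]
Call a cell {\em good} if it has positive level and is neither lopsided nor inaccurate. By Lemma \ref{lopsided} and $L_0\le N$, the good cells have total length at least
\begin{equation}\label{good}
M-N-\Big(\frac M4+43N\Big)-\frac{M+N}4\ge\frac M2-45N .
\end{equation}

Let $A$ be good and put $\hat S_A=\E[S_A\mid\Pi_{\partial A}]$. Then $\|\hat S_A\|^2\le m(A)$, and
\[
\langle S_{A'},\hat S_A\rangle=m(A')-\langle S_{A'},S_A-\hat S_A\rangle\ge m(A')-\sqrt{m(A')\,q_A}>0 .
\]
The correlation of $S_{A'}$ and $\hat S_A$ is therefore at least
\[
\sqrt{\frac{m(A')}{m(A)}}-\sqrt{\frac{q_A}{m(A)}}\ge\frac13-\frac16=\frac16 .
\]
By (F3) and data processing, $I(x_{A'};\Pi_{\partial A})\ge p/72$.

The cells of one slab $\V_J$ are disjoint, and each satisfies $\partial A\subset\partial\V_J$. By (F2), the information $I(x_{\V_{J'}};\Pi_{\partial\V_J})$ is at least $p/72$ times the number of good cells of that slab. Lemma \ref{scales}, \eqref{bits} and \eqref{good} now give
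\[
2B\ge\frac13\cdot\frac p{72}\Big(\frac M2-45N\Big).
\]
That is, $B\ge p\,(M-90N)/864=p\,(m(\V)-91N)/864$. \hfill$\square$

\subsection{Proof of Theorem \ref{correlation}}\label{pf3}

We show that the transcript must resolve a typical input at every noise level in a long range, and then integrate over that range.

Put $\tau_0=1/(2N)$, and let $0<\tau\le\chi\tau_0$. Since $\Sigma^{-1}=(N/\chi)\Id_N+(1-1/\chi)\one\one\T$, the conditional covariance of $x_A$ given the other inputs is at least $(N/\chi+|A|)^{-1}\Id$. If $|A|\le1/(2\tau)$, this is at least $\tau\Id$. We can then write
\[
x_i=W_i+\sqrt\tau\,G_i\qquad(i\in A),
\]
with all variables jointly Gaussian, where the $G_i$ are independent standard Gaussian vectors that are independent of $(W_A,x_{\V\setminus A})$.

By \eqref{rectangle}, the inputs in $A$ are conditionally independent given $(W_A,x_{\V\setminus A},\Pi)$. The conditional density of $x_i$ is proportional to
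\[
\exp\big(-|x_i-W_i|^2/(2\tau)\big)\,\psi_i(x_i,\Pi_{\partial\{i\}}).
\]
Let $p\,\mu_i(\tau)$ be the expected trace of the covariance of this law. It does not depend on the set $A$ containing $i$, because the joint law of $(W_i,x)$ does not. Taking $A=\{i\}$, and writing $x_{-i}$ for the other inputs, we see that
\[
\mu_i(\tau)=\big\|x_i-\E[x_i\mid W_i,x_{-i},\Pi]\big\|^2\le\tau .
\]

If $o\notin A$, the output is a function of the conditioning variables, so $\sum_{i\in A}\mu_i(\tau)\le d$. Average this over all $A\subset\V\setminus\{o\}$ of size $\min\{N-1,\lfloor1/(2\tau)\rfloor\}$. As $\tau\le1/2$, this size is at least $1/(4\max\{\tau,\tau_0\})$. We obtain
\begin{equation}\label{mmse}
\frac1{N-1}\sum_{i\ne o}\mu_i(\tau)\le4d\max\{\tau,\tau_0\}\qquad(0<\tau\le\chi\tau_0).
\end{equation}

Given $x_{-i}$, the input $x_i$ is Gaussian with covariance $v\Id_p$, where $v=1/(\Sigma^{-1})_{ii}\ge\chi\tau_0$. Let $U_s=\sqrt s\,x_i+G$ as in (F4). We may realize $W_i$ as $\E[x_i\mid x_{-i},U_s]$, with $1/\tau=1/v+s$. This also defines $\mu_i(\tau)\le\tau$ for all $\tau\le v$. By data processing and the chain rule,
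\[
I(x_i;\Pi\mid x_{-i})\ge I(U_s;\Pi\mid x_{-i})=I(x_i;U_s\mid x_{-i})-I(x_i;U_s\mid x_{-i},\Pi).
\]
Apply (F4) to both terms on the right, change variables from $s$ to $\tau$, and let $s\to\infty$. This gives
\begin{equation}\label{integral}
I(x_i;\Pi\mid x_{-i})\ge\frac p2\int_0^{v}\frac{\tau-\mu_i(\tau)}{\tau^2}\,d\tau .
\end{equation}

Given $x_{-i}$, the transcript is determined by the strings that node $i$ sends, and their concatenations form a prefix-free set. By (F1), the left side of \eqref{integral} is at most $\ln2$ times the expected number of bits sent by $i$. The integrand is nonnegative, so we may restrict the integral to $[4d\tau_0,\chi\tau_0]$. Summing over $i\ne o$ and using \eqref{mmse}, we conclude that
\begin{align*}
B\ln2&\ge\frac{(N-1)p}2\left[\int_{4d\tau_0}^{\tau_0}\frac{\tau-4d\tau_0}{\tau^2}\,d\tau+\int_{\tau_0}^{\chi\tau_0}\frac{1-4d}{\tau}\,d\tau\right]\\
&\ge\frac{(N-1)p}2\Big[\ln\frac1{4d}-1+(1-4d)\ln\chi\Big].
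\end{align*}
This proves the theorem. \hfill$\square$

\end{document}
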